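# Extracting Randomized Trials from Studies with Hidden Confounders: The Optimal Fraction for Outcome-Blind Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting makes a confounded distribution resemble a randomized one, but a reweighted sample is not a randomized trial, and methods such as the Bayesian information criterion (BIC) must be modified before they apply to it. We ask how many units can be selected from an observational study, and given treatment labels, so that they are close in total variation to a randomized trial.

We answer this for every hidden-variable graph in which the interventional distribution of the outcome is identified. The baseline covariates lie in $[0,1]^d$, with a density bounded above and below. The other pre-outcome variables are finite-valued, with an unknown positive conditional law of Hölder smoothness $\alpha>d/2$. No outcome model is assumed.

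An explicit semidefinite program defines a fraction $r^*>0$. Every fraction that is smaller than $r^*$ throughout the covariate space can be extracted without looking at outcomes. Near a generic law, no outcome-blind method can extract a larger fraction. The program balances the supply of suitable units against the Fisher information in the study, and its solution gives optimal weights. We solve it in closed form for the frontdoor and napkin graphs.

## 1 Introduction

Marginal structural models (MSMs) are fit in a reweighted distribution in which treatments behave as though they were randomized. Chen and Shpitser (2026) use this idea to select the causes of an outcome, allowing for hidden confounders. They attach simulated treatments to the units, weight the units, and score candidate models with a reweighted BIC.

The analogy with a trial holds for distributions, but it fails for samples. Suppose the weights are estimated at rate $n^{-\alpha_W}$. Their consistency theorem then replaces the penalty $\log n$ by a power of $n$ exceeding $n^{1-\alpha_W}$. Other procedures designed for trials would each need a separate repair. They also ask for a general theory of which weights to use in an identified graph.

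We make the analogy hold for samples. We select units and label them so that the result has, up to vanishing total variation, the law of a randomized trial. Every method that is valid for a trial then applies unchanged. The question becomes how large this trial can be, and the answer also determines the best weights for the purpose.

Section 2 gives two examples and Section 3 states the problem. Section 4 describes all valid weights and their cost. Section 5 contains the main theorems, and Section 6 solves the examples. Proofs are in the Appendix.

Our contributions, under the assumptions of Section 3, are the following:

- For every identified graph, we define a fraction $r^*$ by a semidefinite program that optimizes over all valid weights.
- We construct an outcome-blind procedure that extracts any smaller fraction, with unknown weights and no outcome model (Theorem 1).
- We show that, near a generic law, no outcome-blind procedure extracts a larger fraction (Theorem 2).
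- We show that under hidden confounding, not knowing the weights can cost a constant fraction of the sample (Proposition 1).

**Related work.** The closest work is Thams et al. (2023), who resample data in order to run tests in a shifted distribution. They give a rejection sampler for known bounded weights. They also give a resampling scheme of size $o(\sqrt n)$, which allows sufficiently accurate estimated weights. We obtain linear size with unknown weights, and the optimal constant.

Treating a pruned sample as an experiment is a long-standing aim of matching (Ho et al., 2007), and Rubin (2008) argues that the pruning should ignore outcomes. Jin (2026) and Heng et al. (2026) study inference after inexact matching and with unknown propensity scores. Rosenbaum (1984) and Barber and Janson (2022) remove unknown treatment parameters by conditioning on exactly or approximately sufficient statistics.

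Weights for arbitrary identified effects are given by Jung et al. (2020) and Bhattacharya et al. (2022). Guo et al. (2026) study efficient estimation in the napkin graph. These works estimate parameters, whereas we reproduce the law of a whole sample.

Our proofs borrow several ideas. Comparing experiments through their scores is due to Le Cam (1986). Simulating a coin with a prescribed function of an unknown probability is the Bernoulli factory problem (Keane and O'Brien, 1994; Nacu and Peres, 2005). We estimate Taylor terms by products of independent estimates, as in Robins et al. (2008), and evaluate costly terms only rarely, as in Rhee and Glynn (2015).

## 2 Motivating Examples

**Example 1 (Frontdoor graph).** Several exposures $A$ may act on a disease $Y$ through a categorical biomarker $M$. A hidden variable affects both the exposures and the disease. An investigator wants to know which exposures are causes, using the analysis she would have planned for a factorial trial. How large a factorial trial is her cohort worth?

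**Example 2 (Napkin graph).** The observed variables form a chain $L\to Z\to A\to Y$. One hidden variable affects $L$ and $A$, and another affects $L$ and $Y$. The effect of $A$ is identified by a separate formula for each value of $Z$, so there are infinitely many valid weights. Which should be used?

In both examples, every variable may also depend on continuous baseline covariates.

## 3 Problem Setup

**Background on the causal model.** Let $\mathcal G$ be a directed acyclic graph over hidden variables, a vector $B$ of finite-valued observed variables, and an outcome $Y$ with no children. The outcome may take values in any standard Borel space. Hidden variables can be taken to have no parents (Evans, 2016).

We call $B\in\mathcal B$ the *record* of a unit. It contains the treatments $A\in\mathcal A$, along with any mediators and discrete covariates. We assume throughout that $p(Y(a))$ is identified in $\mathcal G$.

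Each unit also has baseline covariates $C$. Given $C=c$, the unit follows a structural causal model (SCM) with graph $\mathcal G$, whose mechanisms may depend on $c$. Write $p(c)$ for the conditional law of $B$, and $K_c(\cdot\mid b)$ for the conditional law of $Y$. We observe $n$ IID units.

**Assumption 1.** The covariates have a density on $[0,1]^d$ lying between two positive constants. The coordinates of $c\mapsto p(c)$ lie in a fixed Hölder ball of order $\alpha>d/2$. The values $p(c)$ lie in a compact set $\mathcal P$ of strictly positive laws generated by SCMs with graph $\mathcal G$.

Nothing is assumed about $K_c$ beyond the graph. In particular, it need not be continuous in $c$.

**Goal of inference.** Fix a positive distribution $p^*$ on $\mathcal A$. The *reference trial* of size $m$ enrolls a uniformly random $m$-subset $S$ of the $n$ units. It draws treatments $A_i'\sim p^*$ independently and observes $Y_i(A_i')$ for $i\in S$.

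**Definition 1 (Extractor).** An *extractor* of size $m$ is a randomized rule that reads $(C_i,B_i)_{i\le n}$. It returns an $m$-subset $S$ and labels $A'_i\in\mathcal A$ for $i\in S$. Its *error* is the total variation distance between the law of

$$\big((C_i)_{i\le n},\ S,\ (A'_i,Y_i)_{i\in S}\big)$$

and the corresponding law in the reference trial.

An extractor never reads or changes an outcome. Like the simulated treatments of Chen and Shpitser (2026), a label may differ from the treatment that the unit received. Our goal is the largest ratio $m/n$ for which the error tends to zero.

## 4 Valid Weights and Their Cost

In this section we work within one stratum of $C$. The following lemma isolates what we need from the graph. The objects in it are rational functions that can be read off the nested Markov parameterization and the identification algorithm.

**Lemma 1 (Linear Structure).** There are an analytic manifold $\mathcal M=\{p_\theta\}$ of positive laws on $\mathcal B$, a matrix $\Lambda_\theta$ of full column rank with rows indexed by $\mathcal B$, and vectors $\psi_a(\theta)$. All are analytic in $\theta$ and have the following properties.

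1. In any SCM with a positive law of $B$, that law is some $p_\theta$. For each event $E$ there is a vector $\kappa$ with $K(E\mid\cdot)=\Lambda_\theta\kappa$ and $P(Y(a)\in E)=\psi_a(\theta)^\top\kappa$. For every $\theta$, the constant function $1$ equals $\Lambda_\theta\kappa$ for some $\kappa$, and then $\psi_a(\theta)^\top\kappa=1$.
2. For each $a$ there is a set $\mathcal B_a\subseteq\mathcal B$, not depending on $\theta$, such that $\Lambda_\theta$ is block diagonal for $\mathcal B_a$ and its complement, and $\psi_a$ vanishes on the second block. Every nonnegative solution of $\Lambda_\theta^\top x=\psi_a(\theta)$ vanishes off $\mathcal B_a$, and some such solution is strictly positive on $\mathcal B_a$.

Suppose that selected units have label and record distributed as $t(a,b)$. In the notation of Chen and Shpitser (2026), the weights are then $W=t(a,b)/\{p^*(a)p_\theta(b)\}$. By Lemma 1, labels and outcomes have the law of a trial whenever

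$$\Lambda_\theta^\top t(a,\cdot)=p^*(a)\psi_a(\theta)\quad\text{for all }a. \tag{1}$$

Since $\theta$ is unknown, the way the weights change with $\theta$ also matters. Let $\dot t=(\dot t_j)$ stand for the gradient of $t$. Differentiating (1) gives

$$\Lambda_\theta^\top\dot t_j(a,\cdot)+(\partial_j\Lambda_\theta)^\top t(a,\cdot)=p^*(a)\,\partial_j\psi_a(\theta)\quad\text{for all }a,j. \tag{2}$$

Let $I(\theta)$ be the Fisher information of one record.

**Definition 2 (Optimal Fraction).** Let $1/r^*(p_\theta)$ be the infimum of $u$ over all $t\ge0$ and $\dot t$ that satisfy (1), (2), and

$$\sum_a t(a,b)\le u\,p_\theta(b)\quad\text{for all }b, \tag{3}$$

$$\sum_{a,b}\frac{\dot t(a,b)\,\dot t(a,b)^\top}{t(a,b)}\preceq u\,I(\theta). \tag{4}$$

Here $\dot t$ must vanish wherever $t$ does.

By a Schur complement, (4) is a linear matrix inequality in $(t,\dot t,u)$, so this is a semidefinite program.

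We call (3) the *supply constraint*: the study must contain enough units with each record. It is all that rejection sampling needs when $\theta$ is known. We call (4) the *information constraint*: the selected records cannot be more informative about $\theta$ than the study they came from.

## 5 Extracting the Trial

Our first theorem says that these two constraints are sufficient.

**Theorem 1 (Achievability).** The function $r^*$ is positive and lower semicontinuous on $\mathcal M$. Suppose Assumption 1 holds, and let $0<r<\min_{p\in\mathcal P}r^*(p)$. For every $0<s<\alpha/d-1/2$, there are extractors of size $\lfloor rn\rfloor$ with error $O(n^{-s})$. The bound is uniform over all models that satisfy the assumption with the given constants.

For the converse, we exclude laws at which inequality constraints of the hidden-variable model could help.

**Definition 3 (Generic Law).** A law $p_\theta$ is *generic* if, for some finite outcome alphabet, there are SCMs with observed laws $(p_{\theta'},K_{\theta'})$ for all $\theta'$ near $\theta$ such that:

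- $K_{\theta'}$ is smooth in $\theta'$;
- the functions $K_\theta(y\mid\cdot)$ span the column space of $\Lambda_\theta$.

**Lemma 2.** Among the positive laws of $B$ generated by SCMs with graph $\mathcal G$, the generic laws contain an open dense subset.

**Theorem 2 (Converse).** Let $p$ be generic, let $r^*(p)<r\le1$, and fix any neighborhood of $p$. For every sequence of extractors of size $\lfloor rn\rfloor$, the worst-case error over SCMs whose law of $B$ lies in that neighborhood is bounded away from zero as $n\to\infty$. This holds even if the outcome is finite-valued and $(B,Y)$ is independent of $C$.

Together, the theorems show that $r^*(p)$ is the exact threshold near a generic $p$. The next statement is immediate from the definition of total variation.

**Corollary 1 (Selecting Causes).** Under the conditions of Theorem 1, apply any procedure to the extracted covariates, labels and outcomes. The probability of each possible conclusion is within $O(n^{-s})$ of its probability in a randomized trial of size $\lfloor rn\rfloor$. In particular, the classical BIC with its logarithmic penalty is consistent for the MSM whenever it is consistent in that trial.

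For example, consider a Gaussian linear MSM with a fixed number of treatments. The classical BIC then detects coefficients of larger order than $\sqrt{\log n/n}$. A penalty exceeding $n^{1-\alpha_W}$ requires coefficients of larger order than $n^{-\alpha_W/2}$.

**Remark 1.** The exponent $d/2$ cannot be lowered in general. In the graph $A\to Y$, a trial of linear size gives a root-$n$ estimator of $E[Y(1)]$ for bounded outcomes. Without outcome smoothness, the lower bound of Robins et al. (2009) excludes such an estimator when $\alpha<d/2$.

### 5.1 Algorithm

Appendix C specifies each of the following steps.

**Algorithm 1.**

1. Divide the covariate space into small cells, and the cells into subcells. In each subcell, set aside a small random reserve and split the other units at random into batches of size $k=\lceil\log^7n\rceil$.
2. Use part of the reserve to fit a local polynomial pilot estimate of $p(c)$.
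3. In each batch, propose enrollments and labels. The proposal couples the score of the observed records with the score of the desired sample.
4. Use fresh reserve units to estimate the ratio of the desired probability of the proposal to its actual probability. Keep the batch with probability proportional to this estimate.
5. Thin the enrolled units to a uniformly random subset of size $\lfloor rn\rfloor$.

## 6 The Examples Solved

**Proposition 1 (Closed Forms).** Let $p$ be a positive law.

1. In the frontdoor graph, put $\bar p(m)=\sum_a p^*(a)p(m\mid a)$. Then
$$r^*(p)=\min\left\{\min_{a,m}\frac{p(m\mid a)}{\bar p(m)},\ \min_a\frac{p(a)}{p^*(a)}\right\}.$$
Every $p$ is generic, and Theorem 2 also holds for selection rules that read the outcomes.
2. In the napkin graph, put $\mu(z)=\min_l p(z\mid l)$ and $\pi(a\mid z)=\sum_l p(l)p(a\mid z,l)$. Then
$$r^*(p)=\min_a\frac{\sum_z\mu(z)\pi(a\mid z)}{p^*(a)}.$$

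**Example 1 (continued).** The first term is the supply constraint and the second is the information constraint. Take one binary exposure with $P(A=1)=0.1$ and a balanced trial. Let $P(M=1\mid A)$ equal $0.4$ when $A=0$ and $0.6$ when $A=1$.

With known weights, the extractable fraction is $80\%$. With unknown weights it is $20\%$. In the unconfounded graph $A\to Y$ there is no such gap, because the only valid $t$ does not depend on $\theta$.

**Example 2 (continued).** Here the information constraint costs nothing. Within each treatment arm, optimal weights are proportional to $\mu(Z)/p(Z\mid L)$. Chen and Shpitser (2026) propose weights of this form with an arbitrary numerator. Our result identifies a numerator that maximizes the size of the trial.

## 7 Conclusion

For every identified graph with finite-valued pre-outcome variables and sufficiently smooth dependence on baseline covariates, an observational study contains a randomized trial of linear size. Near generic laws, the optimal fraction for outcome-blind selection is the value of a semidefinite program.

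The results are asymptotic. We report no simulations, and the construction is not tuned for realistic sample sizes.

Several questions remain. Can reading the outcomes increase the fraction in graphs with Verma constraints? What replaces the program for continuous mediators, whose weights may be unbounded? What is the optimal size when $\alpha\le d/2$ and confounders are hidden?

# Appendix

Appendix A proves the graphical lemmas. Appendices B and C prove Theorem 1, Appendix D proves Theorem 2, and Appendix E proves Proposition 1. The constants $c_0$ and $C_0$ may change from line to line and do not depend on $n$.

## A Proofs of the Graphical Lemmas

We work in the latent projection of $\mathcal G$. An *intrinsic set* is a district of a subgraph reachable by fixing. We use three published facts.

**(F1)** (Tian and Pearl, 2003; Richardson et al., 2023.) The observed law of an SCM is nested Markov. In a positive nested Markov law, each intrinsic set $T$ has a kernel $Q[T]$ that depends only on $T\cup\mathrm{pa}(T)$.

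The kernel is computed from the joint law, or from the kernel of any larger intrinsic set, by alternating two operations. One sums out the non-ancestors of $T$ in the current subgraph. The other divides by the factors of the districts not containing $T$.

Let $Y^*$ be the set of ancestors of $Y$ once $A$ is deleted. If $p(Y(a))$ is identified, the districts $D'$ of the subgraph on $Y^*$ are intrinsic, and

$$p(Y(a)=y)=\sum_{Y^*\setminus Y}\prod_{D'}Q[D']\Big|_{A=a}. \tag{5}$$

**(F2)** (Evans and Richardson, 2019.) Positive nested Markov laws on a finite state space are in bijection with an open set of parameters, which are rational functions of the law. Each intrinsic set $T$ has a *head*, consisting of its vertices with no child in $T$, and a *tail* $\mathrm{pa}(T)$. It contributes one parameter for each non-reference value of the head and each value of the tail.

The probability of a configuration is a signed sum of products of parameters. In each product the heads are disjoint, they cover every variable at a non-reference value, and the tails are evaluated at that configuration.

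**(F3)** (Shpitser et al., 2018.) There is a smallest intrinsic set $T_0$ containing $Y$. All its vertices are ancestors of $Y$ within $T_0$.

### A.1 Proof of Lemma 1

*The matrix.* First let $Y$ be finite-valued, and let $\theta$ collect the parameters whose head omits $Y$. Since $Y$ has no children, they parameterize the nested model $\mathcal M$ for $B$.

For a non-reference value $y$, each product in the expansion of $p(b,y)$ has exactly one factor whose head contains $Y$. Hence $K(y\mid\cdot)=\Lambda_\theta\kappa_y$, where $\kappa_y$ collects these factors. The matrix $\Lambda_\theta$ is the same for every $y$ and every outcome alphabet.

An independent uniform $Y$ is allowed, so the column space contains $1$. All parameters near those of this $Y$ give positive laws, and the law determines the parameters. Thus $\Lambda_\theta$ is injective.

*The vectors.* Order $Y$ last. The divisors in (F1) are then positive functions of $\theta$ and $b$. By induction over the operations, every intrinsic $T\ni Y$ satisfies

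$$Q[T](b,y)=\sum_{b'}\rho_T(b,b')K(y\mid b'),\qquad \rho_T\ge0,\quad \rho_T(b,b)>0. \tag{6}$$

Moreover, $\rho_T(b,b')=0$ unless $b$ and $b'$ agree on all variables that were never summed out.

For $F=\Lambda_\theta\kappa$, let $Q_F[T]$ be (6) with $F$ in place of $K(y\mid\cdot)$. By linearity, it depends only on the coordinates in $T\cup\mathrm{pa}(T)$.

Let $D$ be the district in (5) that contains $Y$. Define $\psi_a(\theta)^\top\kappa$ by substituting $Q_F[D]$ for $Q[D]$ in (5). When $F=1$, summing out the vertices in reverse topological order gives $1$.

For a general outcome and an event $E$, apply this to the binary outcome that equals $\mathbb 1\{Y\in E\}$ with probability $1/2$ and is a fair coin otherwise. This proves part 1.

*The blocks.* Put $\Pi=\mathrm{pa}(T_0)$, which contains $T_0\setminus Y$. Let $\mathcal B_a$ be the set of records that agree with $a$ on $A\cap\Pi$. Every tail belonging to a head that contains $Y$ includes $\Pi$. So $\Lambda_\theta$ is block diagonal according to the value of $b_\Pi$.

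Variables in $A\cap\Pi$ are parents of $D$, so they are never summed out when computing $Q[D]$. Therefore $\psi_a$ vanishes on the blocks outside $\mathcal B_a$. The indicator of $\mathcal B\setminus\mathcal B_a$ lies in the column space and has value zero under $\psi_a$. Hence every nonnegative solution vanishes off $\mathcal B_a$.

*A positive solution.* Suppose $F=\Lambda_\theta\kappa\ge0$ and $\psi_a^\top\kappa=0$. By (5) and (6), $Q_F[D]$ vanishes whenever $b_A=a$. The kernel $Q_F[T_0]$ is obtained from it without summing over $A$, so it also vanishes there. It depends only on $b_\Pi$, so it vanishes on all of $\mathcal B_a$. Since $\rho_{T_0}(b,b)>0$, we get $F=0$ on $\mathcal B_a$.

Thus, within the block $\mathcal B_a$, the subspace $\{\Lambda_\theta\kappa:\psi_a^\top\kappa=0\}$ meets the nonnegative orthant only at zero. By Stiemke's lemma, it is orthogonal to a strictly positive vector $x$. Then $\Lambda_\theta^\top x$ is a multiple of $\psi_a$, and normalizing $x$ to sum to one gives equality. ∎

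### A.2 Proof of Lemma 2

Give $Y$ an alphabet of size $|\mathcal B|$. By A.1, the positive nested model $\mathcal N$ consists of the pairs $(p_\theta,K)$ with $K$ positive and every $K(y\mid\cdot)$ in the column space of $\Lambda_\theta$.

Finite hidden alphabets of a fixed size generate all observed SCM laws (Rosset et al., 2018). These laws are therefore the image of a convex set of conditional probability tables under a polynomial map.

The image has the same dimension as $\mathcal N$ (Evans, 2018). So the map has rank $\dim\mathcal N$ on a dense set of positive tables, and the images of those tables are interior to the SCM laws within $\mathcal N$. Hence every positive SCM law is a limit of interior points.

The interior points at which the $K(y\mid\cdot)$ span the column space are open and dense among all interior points. Their projections to $\mathcal M$ form an open set, which is dense among positive SCM laws of $B$. At each such point, keeping the $\kappa_y$ fixed while varying $\theta$ gives the family in Definition 3. ∎

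## B The Proposal for One Batch

### B.1 Proof Intuition for Theorem 1

Plugging a pilot estimate into the weights leaves a small error in every unit, and these errors accumulate. Rejection sampling with an unbiased estimate of the likelihood ratio removes them, but it consumes fresh data.

Terms of order three and higher in the Taylor expansion of the ratio are cheap to estimate. The first two terms would cost a constant fraction of the sample or more. The information constraint lets us build a proposal for which both nearly vanish.

### B.2 Local Weights

Let $\mathcal Z=\{(a,b):b\in\mathcal B_a\}$. From now on, $I(p)$ denotes the Fisher information of a record in the full simplex of laws on $\mathcal B$.

**Lemma 3.** We have $r^*(p_\theta)>0$. If $r<r^*(p_\theta)$, there are $r'>r$ and an analytic map $p\mapsto t_p$, defined near $p_\theta$ in the full simplex, with the following properties:

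- $t_p$ is a strictly positive distribution on $\mathcal Z$, and it satisfies (1) when $p\in\mathcal M$;
- $r'\sum_a t_p(a,b)<p(b)$ for all $b$;
- $r'I_t(p)\prec I(p)$, where $I_t$ is the Fisher information of the family $t_p$.

*Proof.* By Lemma 1, the solutions of (1) supported on $\mathcal Z$ form an affine space $\mathcal T_\theta$ whose orthogonal projection is analytic in $\theta$. Take a strictly positive solution, project it onto $\mathcal T_{\theta'}$, and differentiate at $\theta'=\theta$. This gives a feasible pair $(t,\dot t)$ with finite $u$, so $r^*>0$.

Now take a feasible pair with $u<1/r$ and mix in a little of the pair just constructed. By convexity, we get a feasible pair with $t>0$ on $\mathcal Z$ and $u<1/r$.

By (2), $t+\dot t\cdot(\theta'-\theta)$ is within $O(|\theta'-\theta|^2)$ of $\mathcal T_{\theta'}$. Its projection onto $\mathcal T_{\theta'}$ therefore has value $t$ and derivative $\dot t$ at $\theta$.

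To extend this map off $\mathcal M$, define $\theta'(p)$ by requiring $p-p_{\theta'(p)}$ to be Fisher-orthogonal to the tangent space of $\mathcal M$ at $p_\theta$. The implicit function theorem makes this analytic. Its derivative at $p_\theta$ is an orthogonal projection, so (4) extends to all directions.

Choose $r'\in(r,1/u)$ and use continuity. ∎

Restricting $t_p$ to $\mathcal M$ shows that $r^*>r$ near $p_\theta$. This proves lower semicontinuity.

By compactness, finitely many such maps suffice for $\mathcal P$. We may take a common $r'$, with uniform slack in both inequalities. We may also arrange that every point near $\mathcal P$ lies a fixed distance inside the domain of one of the maps.

### B.3 Coupling the Scores

Fix such a point $p^\circ$ and its map. Define a law on $\mathcal Z\cup\{\bot\}$ by

$$q_p(a,b)=r't_p(a,b),\qquad q_p(\bot)=1-r',$$

where $\bot$ means "not enrolled". For perturbations $x=(x_1,\dots,x_k)$ of $p^\circ$, put

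$$P_x=\bigotimes_i(p^\circ+x_i),\qquad Q_x=\bigotimes_i q_{p^\circ+x_i}.$$

Given a kernel from records $\mathbf b\in\mathcal B^k$ to proposals $z\in(\mathcal Z\cup\{\bot\})^k$, let $f_x$ be the law of $z$ when $\mathbf b\sim P_x$. Set

$$R_z(x)=Q_x(z)/f_x(z).$$

Let $\eta_1(z)$ and $\eta_2(z)$ be the norms of the gradient and Hessian at zero of

$$v\mapsto R_z(v/\sqrt k,\dots,v/\sqrt k).$$

Call $z$ *compatible* with $\mathbf b$ if every $z_i\ne\bot$ has record component $b_i$.

**Lemma 4.** There is a kernel, depending only on $p^\circ$ and its map, such that:

1. $f_0=Q_0$;
2. under $P_0$, the proposal is compatible except with probability $C_0e^{-c_0k}$;
3. $E_{Q_0}(\eta_1^2+\eta_2)\le C_0k^{-1/3}$.

*Proof.* Let $G_P$ and $G_Q$ be the scores of $P$ and $Q$ with respect to $v$. Each is a normalized sum of $k$ bounded IID vectors. Their covariances are $I=I(p^\circ)$ and $I_Q=r'I_t(p^\circ)\prec I$. The score $G_P$ determines the counts of the records.

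Draw $z\sim Q_0$ and an independent $\Gamma\sim N(0,I-I_Q)$. We use Zhai's (2018) bound: a normalized sum of $k$ centered IID vectors in $\mathbb R^j$, each of norm at most $\lambda$, is within $W_2$ distance $5\sqrt j\,\lambda(1+\log k)/\sqrt k$ of the Gaussian with the same covariance.

So both $G_P$ and $G_Q+\Gamma$ are within $C_0k^{-1/3}$ of $N(0,I)$. We can therefore draw $G_P$, conditionally on $G_Q+\Gamma$ alone, so that it has its correct law and

$$\|G_P-G_Q-\Gamma\|_{L^2}\le C_0k^{-1/3}. \tag{7}$$

If the counts determined by $G_P$ cover the records named in $z$, put those records in the positions named by $z$. Arrange the remaining records uniformly at random. If the counts do not cover them, arrange all the records uniformly at random.

The resulting $\mathbf b$ is exchangeable and has multinomial counts, so its law is $P_0$. Take the kernel to be the conditional law of $z$ given $\mathbf b$. Part 1 is immediate. Part 2 follows from the slack in the supply constraint and Hoeffding's inequality for each of the two count vectors.

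For part 3, put $\ell_Q=Q_x(z)/Q_0(z)$ and $\ell_f=f_x(z)/f_0(z)$, viewed as functions of $v$. Then $\ell_f=E[P_x(\mathbf b)/P_0(\mathbf b)\mid z]$. At zero,

$$\nabla\ell_Q=G_Q,\qquad \nabla\ell_f=E[G_P\mid z].$$

Up to errors of order $k^{-1/2}$ in $L^1$, we also have

$$\nabla^2\ell_Q=G_QG_Q^\top-I_Q,\qquad \nabla^2\ell_f=E[G_PG_P^\top\mid z]-I.$$

Since $\Gamma$ is independent of $z$, (7) shows that the gradients differ by $O(k^{-1/3})$ in $L^2$. Together with Cauchy–Schwarz, it also shows that

$$E[G_PG_P^\top\mid z]=G_QG_Q^\top+I-I_Q$$

up to $O(k^{-1/3})$ in $L^1$. So the Hessians differ by $O(k^{-1/3})$ in $L^1$.

Differentiating $\ell_Q=R_z\ell_f$ gives

$$\nabla R_z=\nabla\ell_Q-\nabla\ell_f,$$

$$\nabla^2R_z=\nabla^2\ell_Q-\nabla^2\ell_f-\nabla R_z\nabla\ell_f^\top-\nabla\ell_f\nabla R_z^\top .$$

Another application of Cauchy–Schwarz proves part 3. ∎

We also need a crude bound on all Taylor coefficients. Write $\|x\|=\max_i|x_i|$, and allow $x$ to be complex. If $\|x\|\le c_0/k$, then $P_x/P_0$ and $Q_x/Q_0$ are everywhere within $1/2$ of $1$. The same holds for $f_x/f_0$, which is an average of the first ratio. Thus $R_z$ is holomorphic there, with $|R_z|\le3$.

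Cauchy's estimates and polarization give symmetric multilinear forms $R_{z,j}$ such that

$$R_z(x)=1+\sum_{j\ge1}R_{z,j}[x,\dots,x],\qquad\|R_{z,j}\|\le(C_0k)^j. \tag{8}$$

## C Proof of Theorem 1

Choose $\gamma\in(0,1)$ with $\alpha(1-\gamma)/d-1/2\ge s$, and put $\beta=s+1$. Choose $\varepsilon>0$ with $(1-\varepsilon)^2r'>r$. Call a probability *negligible* if it is smaller than every power of $1/n$. If any step below cannot be carried out, the extractor returns an arbitrary answer.

**Step 1: Cells.** Divide $[0,1]^d$ into cubes of side $h\asymp n^{-(1-\gamma)/d}$. Divide each cell into subcells of side $h\omega$, where $\omega\asymp n^{-\gamma/(2d)}$. Except with negligible probability, every subcell holds of order $n^{\gamma/2}$ units.

On each cell, let $\tilde p$ be the Taylor polynomial of $p$ of degree $\lceil\alpha\rceil-1$. For large $n$ it is a positive probability vector, and it is within $C_0h^\alpha$ of $p$. By tensorization of the Hellinger distance, replacing $p$ by $\tilde p$ changes the law of $(C_i,B_i)_{i\le n}$ by

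$$O(\sqrt n\,h^\alpha)=O(n^{-s})$$

in total variation. Until Step 6, we assume that the records follow $\tilde p$.

In each subcell, use a uniformly random permutation to put a fraction $\varepsilon$ of the units in reserve. Use the same permutation to split the others into batches of size $k=\lceil\log^7n\rceil$, discarding fewer than $k$ leftovers. Condition on the covariates and these permutations.

**Step 2: Probes and the pilot.** In the unit cube, fix interior nodes at which interpolation by polynomials of degree $\lceil\alpha\rceil-1$ is uniquely solvable. Interpolation remains uniformly well conditioned when each node moves within a small box. Take these boxes disjoint and rescale them to each cell.

Take one reserve unit from each box, and interpolate the indicator vectors of their records. Call the resulting random polynomial a *probe*. Its mean is exactly $\tilde p$, and its coordinates sum to one. In rescaled coordinates, it is bounded and has a bounded Lipschitz constant. Each cell supplies at least $c_0n^\gamma$ independent probes.

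The pilot is the average of half of these probes. By Hoeffding's inequality, it is uniformly within $n^{-\gamma/3}$ of $\tilde p$, except with negligible probability. Condition on such a pilot.

Consider a batch with covariates $C_1,\dots,C_k$. Let $p^\circ$ be the pilot at $C_1$, rounded to a grid of mesh $1/n$ in the simplex. Put $x_i=\tilde p(C_i)-p^\circ$. Then

$$\|x\|\le\delta:=C_0(n^{-\gamma/3}+\omega).$$

Average $N$ unused probes, evaluate the average at each $C_i$, and subtract $p^\circ$. This gives a vector $\xi$ satisfying

$$E\xi=x,\qquad\|\xi\|\le C_0,\qquad|\xi_i-\xi_1|\le C_0\omega. \tag{9}$$

By Hoeffding's inequality, with probability at least $1-n^{-\beta-1}$,

$$|\xi_1|\le\delta+C_0\sqrt{\log n/N}. \tag{10}$$

**Step 3: Propose.** Apply Lemma 4 to the records of the batch, obtaining $z\sim f_x$. Since $k\delta\to0$, we have $P_x\le2P_0$ and $f_x\le2Q_0$.

Consequently, the probability that any batch has an incompatible proposal is negligible. We analyze the proposals without imposing compatibility, and add this probability to the error at the end.

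**Step 4: Correct.** Choose a constant $j_0\ge3$ such that truncating (8) after $j_0$ terms costs $O(n^{-\beta})$. Put

$$N(z)=1+\big\lfloor k\log^2n\,\{\eta_1(z)^2+\eta_2(z)\}\big\rfloor,\qquad N'=\lceil n^{\gamma/(2d)}\rceil,\qquad\varpi=(N')^{-5/4}.$$

Form $\xi$ and $\xi'$ from two disjoint sets of $N(z)$ fresh probes. Draw $J\sim\mathrm{Bernoulli}(\varpi)$. Only if $J=1$, form $\zeta^1,\dots,\zeta^{j_0}$ in the same way, from $N'$ fresh probes each. Define

$$\hat R=1+R_{z,1}[\xi]+R_{z,2}[\xi,\xi']+\frac J\varpi\sum_{j=3}^{j_0}R_{z,j}[\zeta^1,\dots,\zeta^j].$$

For now, suppose that the supply of probes is unlimited. Independence and multilinearity give

$$E[\hat R\mid z]=R_z(x)+O(n^{-\beta}).$$

Suppose that (10) holds for all the averages used. The linear and quadratic terms are controlled by $\eta_1$ and $\eta_2$ when all coordinates of their arguments are equal. The departure from equality is controlled by (8) and (9). This gives

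$$|R_{z,1}[\xi]|\le\sqrt k\,\eta_1|\xi_1|+C_0k\omega\le C_0(\log n)^{-1/2}+C_0k\delta,$$

$$|R_{z,2}[\xi,\xi']|\le k\eta_2|\xi_1||\xi'_1|+C_0k^2\omega\le C_0(\log n)^{-1}+C_0k^2\delta.$$

Since $\delta=o((N')^{-1/2})$, the last term of $\hat R$ is at most

$$C_0\,\varpi^{-1}k^3(\log n/N')^{3/2}=o(1).$$

Hence $|\hat R-1|\le\varepsilon$ for large $n$, except with conditional probability $O(n^{-\beta-1})$. Also, (8) and (9) give $|\hat R|\le n$ always.

Keep the batch with probability $(1-\varepsilon)\hat R$, truncated to $[0,1]$. The preceding bounds show that

$$P(\text{propose }z\text{ and keep it})=(1-\varepsilon)Q_x(z)+O(n^{-\beta})f_x(z). \tag{11}$$

This holds conditionally on all earlier batches, because the probes are fresh.

There are at most $n$ batches. Up to total variation $O(n^{1-\beta})=O(n^{-s})$, batches are therefore kept independently with probability $1-\varepsilon$. In a kept batch, the $z_i$ are independent with laws $q_{\tilde p(C_i)}$.

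**Step 5: The reserve suffices.** By Lemma 4 and $f_x\le2Q_0$, the expected number of probes used by a batch is at most

$$C_0\big(1+k^{2/3}\log^2n+\varpi N'\big)=o(k).$$

The numbers used by different batches are independent. By (8), each is $O(n^{\gamma/2})$. A cell has $O(n^\gamma/k)$ batches, so its expected total is $o(n^\gamma)$.

By a Chernoff bound, the probability that any cell exhausts its $c_0n^\gamma$ probes is negligible. This removes the supposition of unlimited supply.

**Step 6: The lottery and the outcomes.** Work in the ideal law obtained from (11). A subcell with $n_j$ units has at least $\{(1-\varepsilon)^2r'-o(1)\}n_j$ enrolled units, except with negligible probability.

The keeping and enrollment indicators have constant probabilities, and the permutation in Step 1 was uniform. Given the covariates and the numbers enrolled, the enrolled sets are therefore independent uniform subsets of their subcells.

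Independently draw subcell counts $(m_j)$ distributed as those of a uniform $\lfloor rn\rfloor$-subset of all units. Except with negligible probability, $m_j\le(r+o(1))n_j$ for every $j$. We can thus choose $m_j$ of the enrolled units uniformly in each subcell. Up to negligible error, the resulting $S$ is uniform and independent of the covariates.

Given the covariates, permutations, pilot and $S$, the selected pairs $(A_i',B_i)$ are independent with laws $t_{\tilde p(C_i)}$. Each uses the local map of its batch. These maps are smooth and positive on $\mathcal Z$, so replacing $\tilde p(C_i)$ by $p(C_i)$ costs another $O(\sqrt n\,h^\alpha)$.

The extractor has not read any outcome. Given everything it has used, the selected outcomes are independent with laws $K_{C_i}(\cdot\mid B_i)$. Applying this kernel cannot increase total variation.

Whichever local map was used, (1) and Lemma 1 give

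$$\sum_b t_{p(c)}(a,b)K_c(E\mid b)=p^*(a)\,P(Y(a)\in E\mid C=c).$$

This is the law of a unit in the reference trial. Adding the errors gives $O(n^{-s})$. ∎

## D Proof of Theorem 2

### D.1 Proof Intuition

The average composition of the extracted sample defines $t$. Means computed from that sample must follow local changes in $\theta$, while having only the variance they would have in a trial. The Cramér–Rao argument turns this requirement into (2) and (4).

### D.2 Proof

Suppose the worst-case error tends to zero along a subsequence. Use the family $(p_{\theta'},K_{\theta'})$ from Definition 3, independent of $C$, and put $m=\lfloor rn\rfloor$. In this proof, $I=I(\theta)$ is again the information within $\mathcal M$.

Let $T_n(a,b)$ be the fraction of selected units with label $a$ and record $b$. Let $G_n$ be the normalized score of the $n$ records at $\theta$.

Fix vectors $\kappa=(\kappa_a)$ and put $F(a,\cdot)=\Lambda_\theta\kappa_a$. By the spanning condition, there is a function $g(a,y)$ with

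$$\sum_yK_\theta(y\mid b)g(a,y)=F(a,b).$$

Define $F_{\theta'}$ by the same sum with $K_{\theta'}$. Let $\Psi_{\theta'}$ be the mean of $g(A',Y)$ in the trial. Let $V$ be its variance at $\theta$, and let $\sigma^2(a,b)$ be the variance of $g(a,Y)$ given $B=b$ at $\theta$. Put

$$X_n=\sqrt m\,\big(\langle T_n,F\rangle-\Psi_\theta\big).$$

Under $\theta'=\theta+v/\sqrt n$, the extracted sample satisfies

$$\sqrt m\Big(\frac1m\sum_{i\in S}g(A_i',Y_i)-\Psi_{\theta'}\Big)=X_n+\sqrt r\,v^\top\big(\langle T_n,\nabla F\rangle-\nabla\Psi\big)+\Xi_n+o(1). \tag{12}$$

Because selection is outcome-blind, $\Xi_n$ is conditionally a normalized sum of independent, bounded, centered variables. Its conditional variance is $\langle T_n,\sigma^2\rangle+o(1)$. Because the error tends to zero, the left side of (12) converges in law to $N(0,V)$.

Taking $v=0$ shows that $X_n$ is tight. Since $X_n$ is linear in $\kappa$, we may pass to a further subsequence on which $(T_n,G_n,X_n)$ converges in law to $(T,G,X)$ for all $\kappa$ at once.

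Tightness of $X_n$ forces $T$ to satisfy (1). The law of large numbers gives $r\sum_aT(a,b)\le p_\theta(b)$. Therefore $t=ET$ satisfies (1), and (3) with $u=1/r$.

By Le Cam's third lemma, the limit law under $\theta+v/\sqrt n$ is the limit law under $\theta$ tilted by $L_v=\exp(v^\top G-v^\top Iv/2)$. Under this tilt, (12) gives

$$X+\sqrt r\,v^\top\big(\langle T,\nabla F\rangle-\nabla\Psi\big)+\langle T,\sigma^2\rangle^{1/2}\,\Xi\ \sim\ N(0,V), \tag{13}$$

where $\Xi$ is an independent standard normal variable.

At $v=0$, (13) yields $EX^2=V-\langle t,\sigma^2\rangle$. Since $t$ satisfies (1), it reproduces the trial law, so $V=\langle t,\sigma^2\rangle+\mathrm{Var}_t(F)$. Hence

$$EX^2=\mathrm{Var}_t(F).$$

Next, take means in (13) and differentiate at $v=0$. This is justified because $X\in L^2$ and $G$ is Gaussian. We obtain

$$E[XG]=\sqrt r\,\Delta(\kappa),\qquad\Delta(\kappa)=\nabla\Psi-\langle t,\nabla F\rangle.$$

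Write $F_{\theta'}(a,\cdot)=\Lambda_{\theta'}\kappa_a(\theta')$. The terms involving derivatives of $\kappa_a(\theta')$ cancel by (1), leaving

$$\Delta_j(\kappa)=\sum_a\big\{p^*(a)\partial_j\psi_a-(\partial_j\Lambda_\theta)^\top t(a,\cdot)\big\}^\top\kappa_a. \tag{14}$$

Cauchy–Schwarz now gives, for every $v$ and $\kappa$,

$$r\{v^\top\Delta(\kappa)\}^2\le(v^\top Iv)\,E_tF^2.$$

So $F\mapsto v^\top\Delta(\kappa)$ is a well-defined bounded linear functional on the subspace of $L^2(t)$ formed by these functions $F$. Its Riesz representer in that subspace is linear in $v$; write it as $v^\top\phi$. Then

$$E_t[\phi F]=\Delta(\kappa),\qquad E_t[\phi\phi^\top]\preceq I/r.$$

Set $\dot t=t\phi$. By (14), the first relation is (2). The second is (4) with $u=1/r$. Thus $r\le r^*(p_\theta)$, a contradiction. ∎

## E Proof of Proposition 1

*Frontdoor graph.* Let the hidden variable contain $A$, and let $Y=(A,M)$. This realizes every positive law of $(A,M)$ with the identity outcome kernel. So every law is generic, and the column space of $\Lambda_\theta$ contains all functions of the record.

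In these SCMs the outcome duplicates the record. A rule that reads outcomes therefore acts as an extractor, and the proof of Theorem 2 applies to it.

Equation (1) has the unique solution

$$t\big(a',(a,m)\big)=p^*(a')\,p(m\mid a')\,p(a),$$

and $\dot t$ is its derivative. Constraint (3) becomes $\bar p(m)\le u\,p(m\mid a)$.

Decompose a score into components $s_A(a)$ and $s_M(m\mid a)$. The two sides of (4) involve the quadratic forms

$$Es_A^2+\sum_ap^*(a)E[s_M^2\mid a]\qquad\text{and}\qquad Es_A^2+\sum_ap(a)E[s_M^2\mid a].$$

Their largest ratio is $\max_ap^*(a)/p(a)$. This proves part 1.

*Napkin graph.* Let $\rho_{a,z}$ be the law on records that fixes $(Z,A)=(z,a)$ and gives $l$ probability $p(l)p(a\mid z,l)/\pi(a\mid z)$. For $F$ in the column space, $\langle\rho_{a,z},F\rangle$ is the interventional mean under $a$, and it does not depend on $z$.

The intrinsic sets containing $Y$ are $\{Y\}$ and $\{L,A,Y\}$. Counting their parameters by (F2) shows that these are the only restrictions on $F$. The $\rho_{a,z}$ have disjoint supports, so the nonnegative solutions of (1) are exactly

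$$t(a,\cdot)=p^*(a)\sum_z\nu_a(z)\rho_{a,z},$$

where each $\nu_a$ is a distribution.

Constraint (3) becomes $p^*(a)\nu_a(z)\le u\,\mu(z)\pi(a\mid z)$. The smallest $u$ is attained by $\nu_a(z)\propto\mu(z)\pi(a\mid z)$, and its reciprocal is the stated value.

It remains to check (4) at this $u$. Hold the $\nu_a$ fixed as $\theta$ varies. In any direction, the score of $t$ is $\phi-E_t[\phi\mid a,z]$, where

$$\phi=\partial\log p(l)+\partial\log p(a\mid z,l).$$

Its second moment under $t$ is at most $E_t\phi^2$, which by (3) is at most $uE_p\phi^2$. The full score is $\phi$ plus the orthogonal term $\partial\log p(z\mid l)$. Hence $E_p\phi^2$ is at most the Fisher information in that direction, and (4) holds. ∎
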